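# Sharp bounds on the inner work of an inexact ADMM for separable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In terms of the outer iteration number $k$, the inexact alternating direction method of multipliers (I-ADMM) of Hager and Zhang has rate $O(1/k)$ for convex problems, $O(1/k^2)$ for strongly convex problems, and $O(e^{-ck})$ under an error bound. We determine its rates in terms of the total number $N$ of inner gradient steps. With the method's line search and a linear forcing function, the worst-case rates are exactly $N^{-1/2}$, $N^{-1}$, and $\exp(-\Theta(\sqrt N))$. With its fixed stepsize rule, a constant penalty, and linear forcing, each inner loop takes $O(\kappa)$ steps, where $\kappa$ measures the conditioning of the subproblems, and this order is attained. These losses disappear when the stopping test and the output of the inner loop are changed: $O(\sqrt\kappa)$ steps per subproblem then give all three outer rates. We also strengthen the 2-step linear convergence of the original method to 1-step convergence.

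## 1. Introduction

The problem studied in this paper is

$$\min\ \Phi(x)=\sum_{i=1}^m f_i(x_i)+h_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^mA_ix_i=b. \tag{1.1}$$

Each $f_i$ is convex with a $\zeta_i$-Lipschitz gradient, $\zeta_i>0$, and each $h_i$ is proper, closed, and convex. The set $\mathcal W^*$ of solution/multiplier pairs is assumed nonempty.

Hager and Zhang [7], building on [6], solve (1.1) by an ADMM with the back substitution step of [8]. Their subproblems are solved approximately by an accelerated gradient method. They prove that the outer iteration retains the rates of exact ADMM. The length of the inner loops is not estimated, and the analysis allows it to be bounded or unbounded. For the stochastic variant in [3], linear convergence is proved with geometrically growing inner loops.

Total work bounds are known for other two-loop methods, including inexact augmented Lagrangian methods [4, 9, 14] and accelerated gradient sliding [10]. Lower bounds are known for general first-order methods [11, 12] and for exact ADMM [5, 16]. None of these results accounts for the stopping rule of I-ADMM, and we know of no earlier upper or lower bound on its inner loop lengths.

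The table lists the upper bounds obtained here, with a linear forcing function in the two middle columns. **A star marks an entry for which we prove a matching lower bound.**

| | Outer rate [7] | Fixed rule | Line search | Modified loop |
|---|---|---|---|---|
| Convex | $k^{-1}$ | $N^{-1}$ | $N^{-1/2}$ ★ | $N^{-1}$ |
| Strongly convex, growing penalty | $k^{-2}$ | $N^{-1}$ ★ | $N^{-1}$ ★ | $N^{-2}$ |
| Error bound | $e^{-ck}$ | $e^{-cN}$ | $e^{-c\sqrt N}$ ★ | $e^{-cN}$ |
| Length of loop $k$, constant penalty | | $\kappa$ ★ | $\kappa+k$ (★ in $k$) | $\sqrt\kappa$ |

The stopping rule has two parts, and each causes a loss. The accuracy test uses a quantity that can rise before it falls, so a loop that fails the test at its first step may run for order $\kappa$ steps. The other part requires each loop to accumulate at least as much total stepsize as its predecessor. Backtracking can make the loops overshoot this target repeatedly, even on a strongly convex problem in one variable.

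The lower bounds are worst-case statements about I-ADMM, not about the problem class, and they do not contradict the timings in [7]. Inner loops of length $O(\sqrt\kappa)$ are familiar from gradient sliding [10]. Our modified loop shows that this length suffices for all three rates of the multi-block outer iteration.

Section 2 describes the algorithm. Sections 3 and 4 bound the inner loop lengths from above and below. Sections 5 and 6 derive the sublinear and linear rates, and Section 7 analyzes the modified loop. Two lemmas are proved in the Appendix.

### 1.1. Notation

We write $\|x\|_G^2=x^{\sf T}Gx$. For $(x^*,\lambda^*)\in\mathcal W^*$, the Lagrangian gap is

$$\Delta(x)=\Phi(x)+\langle\lambda^*,Ax-b\rangle-\Phi(x^*)\ge0.$$

The convexity moduli of $f_i$ and $h_i$ are $\mu_{f,i}$ and $\mu_{h,i}$. The letters $c$ and $C$ stand for positive constants independent of the iteration counters, and $a\asymp b$ means $cb\le a\le Cb$. Numbered results in [7] refer to its arXiv version.

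## 2. Algorithm Structure

Let $Q$ be block diagonal with $Q_i\succ0$ and $Q_i\succeq A_i^{\sf T}A_i$. Let $M$ be block lower triangular with $M_{ii}=Q_i$ and $M_{ij}=A_i^{\sf T}A_j$ for $j<i$, and put $P=MQ^{-1}M^{\sf T}$. Then

$$M+M^{\sf T}\succeq Q+A^{\sf T}A. \tag{2.1}$$

The parameters are $\alpha,\sigma\in(0,1)$, weights $\theta_1,\theta_2,\theta_3>0$, penalties $\rho_k>0$, and a forcing function $\psi$ that is positive on $(0,\infty)$. The method starts from $x^1=y^1$ and $\lambda^1$.

**Outer iteration.** For $i=1,\dots,m$, the inner loop is applied to $F_i^k=f_i+\varphi_i^k$, where

$$\varphi_i^k(u)=h_i(u)+\langle\lambda^k+\rho_kv_i^k,A_iu\rangle+\frac{\rho_k}2\|u-y_i^k\|_{Q_i}^2,\qquad v_i^k=\sum_{j<i}A_jz_j^k+\sum_{j\ge i}A_jy_j^k-b.$$

The exact minimizer of $F_i^k$ is denoted $\bar x_i^k$. The loop returns $z_i^k$, $x_i^{k+1}$, $\Gamma_i^k$, and $r_i^k$. With $R^k=\sum_ir_i^k$, the method then sets

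$$y^{k+1}=y^k+\alpha M^{-\sf T}Q(z^k-y^k),\qquad\lambda^{k+1}=\lambda^k+\alpha\rho_k(Az^k-b),$$

$$\epsilon^k=\theta_1\|z^k-y^k\|+\theta_2\|Az^k-b\|+\theta_3\sqrt{R^k}.$$

We let the method run until $\epsilon^k=0$, in which case it has found a solution.

**Inner loop.** Start with $a_0=u_0=x_i^k$ and $\gamma_0=0$. Given $\tau_l>0$, let $\gamma_l$ be the larger root of $\tau_l(\gamma-\gamma_{l-1})^2=\gamma$. Put $\delta_l=1/(\gamma_l-\gamma_{l-1})$ and $\alpha_l=1/(\delta_l\gamma_l)$, and compute

$$\begin{aligned}
\bar a_l&=(1-\alpha_l)a_{l-1}+\alpha_lu_{l-1},\\
u_l&=\arg\min_u\ \langle\nabla f_i(\bar a_l),u\rangle+\varphi_i^k(u)+\tfrac{\delta_l}2\|u-u_{l-1}\|^2,\\
a_l&=(1-\alpha_l)a_{l-1}+\alpha_lu_l.
\end{aligned}$$

Thus $\alpha_1=1$, $\tau_l=\delta_l/\alpha_l$, and $a_l=\gamma_l^{-1}\sum_{j=1}^lu_j/\delta_j$. Each step must satisfy

$$f_i(a_l)\le f_i(\bar a_l)+\langle\nabla f_i(\bar a_l),a_l-\bar a_l\rangle+\tfrac{(1-\sigma)\tau_l}2\|a_l-\bar a_l\|^2. \tag{2.2}$$

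In this notation the two stepsize rules of [7] are as follows.

- **Fixed rule (F).** Take $\tau_l=\frac{\zeta_i}{1-\sigma}\frac{l+1}l$, which gives $\gamma_l=(1-\sigma)l(l+1)/(4\zeta_i)$.
- **Line search (LS).** Choose a trial value $\hat\tau\in[\delta_{\min},\delta_{\max}]$. Take $\tau_l=\hat\tau\eta^j$, where $\eta>1$ and $j\ge0$ is the least integer for which (2.2) holds.

Both rules give $\delta_l\to0$, so the safeguard $\delta_{\min}>0$ of [7] is understood to apply to the trial values.

The loop stops at the first index $l=l_i^k$ such that

$$\gamma_l\ge\Gamma_i^{k-1}\qquad\text{and}\qquad\|a_l-x_i^k\|/\sqrt{\gamma_l}\le\psi(\epsilon^{k-1}), \tag{2.3}$$

where $\Gamma_i^0=0$ and $\psi(\epsilon^0)=\infty$. We call these the *monotonicity test* and the *accuracy test*. With $\Sigma_l=\sum_{j=1}^l\|u_j-u_{j-1}\|^2$, the output is

$$z_i^k=a_l,\qquad x_i^{k+1}=u_l,\qquad\Gamma_i^k=\gamma_l,\qquad r_i^k=\Sigma_l/\gamma_l. \tag{2.4}$$

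Work is measured by $N_k=\sum_{j\le k}\sum_il_i^j$. An inner step uses one gradient and one proximal evaluation under (F), and a bounded number of each under (LS).

**Penalties.** The penalty is a constant $\rho$ unless stated otherwise. If $\mu=\min_i(\mu_{f,i}+3\mu_{h,i})>0$, the *growing penalty scheme* of [7] takes

$$\rho_k=(k_0+k)\theta,\qquad\theta=\frac{\alpha\mu}{8\|P\|},\qquad k_0=\frac{4\|Q^{-1/2}PQ^{-1/2}\|}{\alpha(1-\alpha)}. \tag{2.5}$$

It also requires $\Gamma_i^k/k$ to be nondecreasing. For $k\ge2$, its monotonicity test is therefore

$$\gamma_l\ge\tfrac k{k-1}\Gamma_i^{k-1}. \tag{2.6}$$

## 3. Upper Bounds for the Inner Loop

Put $\bar\tau_i=2\zeta_i/(1-\sigma)$ under (F), and $\bar\tau_i=\max\{\delta_{\max},\eta\zeta_i/(1-\sigma)\}$ under (LS). Every value $\tau_l$ that is tried lies in $[\bar\tau_i/2,\bar\tau_i]$ or $[\delta_{\min},\bar\tau_i]$, respectively. Define

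$$\nu=\rho_1\lambda_{\min}(Q),\qquad\kappa=1+\max_i\bar\tau_i/\nu.$$

In this section, constants depend only on $m$, the extreme eigenvalues of $Q$, the scalar parameters of the method, and, under (LS), the ratios $\bar\tau_i/\delta_{\min}$. In particular, under (F) they do not depend on the $\zeta_i$.

The equation defining $\gamma_l$ gives

$$\frac1{2\sqrt{\tau_l}}\le\sqrt{\gamma_l}-\sqrt{\gamma_{l-1}}\le\frac1{\sqrt{\tau_l}},\qquad\text{so}\qquad\gamma_l\asymp\frac{l^2}{\bar\tau_i},\quad\delta_l\asymp\frac{\bar\tau_i}l,\quad\alpha_l\asymp\frac1l. \tag{3.1}$$

The first lemma restates estimates from the proofs of [7, Lemmas 3.1 and 3.2]. Its first inequality is of a standard type [1, 15]. We write

$$\|u\|_*^2=\rho_k\|u\|_{Q_i}^2+\mu_{h,i}\|u\|^2\ge\nu\|u\|^2,\qquad Y_k=\|y^k-x^*\|_P^2,\qquad\Lambda_k=\|\lambda^k-\lambda^*\|^2.$$

**Lemma 3.1.** *For all $l\ge1$ and all $u$,*

$$2\gamma_l[F_i^k(a_l)-F_i^k(u)]+\sum_{j=1}^l\frac{\|u_j-u\|_*^2}{\delta_j}+\|u_l-u\|^2+\sigma\Sigma_l\le\|x_i^k-u\|^2. \tag{3.2}$$

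*Consequently,*

$$2[F_i^k(z_i^k)-F_i^k(u)]+\|z_i^k-u\|_*^2+\sigma r_i^k\le\frac{\|x_i^k-u\|^2-\|x_i^{k+1}-u\|^2}{\Gamma_i^k}. \tag{3.3}$$

*Any outputs satisfying (3.3) for every block also satisfy*

$$\begin{aligned}
&\alpha\Big(2\Delta(z^k)+\sigma R^k+\rho_k(1-\alpha)\big(\|z^k-y^k\|_Q^2+\|Az^k-b\|^2\big)+\sum_i\mu_{h,i}\|z_i^k-x_i^*\|^2\Big)\\
&\quad\le\rho_k(Y_k-Y_{k+1})+\frac{\Lambda_k-\Lambda_{k+1}}{\rho_k}+\alpha\sum_i\frac{\|x_i^k-x_i^*\|^2-\|x_i^{k+1}-x_i^*\|^2}{\Gamma_i^k}.
\end{aligned} \tag{3.4}$$

Taking $u=\bar x_i^k$ in (3.2) shows that all inner iterates lie within distance $\|x_i^k-\bar x_i^k\|$ of $\bar x_i^k$.

The next lemma bounds the subproblem errors by the residual $r_i^k$, wherever the loop is stopped. Its second estimate is the harder one, because the next loop starts from the auxiliary point $u_l$, whose objective value is not controlled by (3.2).

**Lemma 3.2.** *Under (F) or (LS), for any stopping index $l_i^k\ge1$,*

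$$\|z_i^k-\bar x_i^k\|^2+\frac{\|x_i^k-\bar x_i^k\|^2}{1+\Gamma_i^k}\le C\kappa\,r_i^k, \tag{3.5}$$

$$\|x_i^{k+1}-\bar x_i^k\|^2\le C(\kappa+l_i^k)\,r_i^k. \tag{3.6}$$

**Theorem 3.3.** *Suppose that $\psi(t)\ge c_\psi t$ for some $c_\psi>0$. For every problem (1.1) and every starting point:*

1. *$l_i^k\le C\kappa$ under (F) with a constant penalty;*
2. *$l_i^k\le C(\kappa+k)$ under (LS) with a constant penalty;*
3. *$l_i^k\le C(\kappa\sqrt k+k)$ under either rule in the growing penalty scheme.*

*Proof.* Let $n_k=\max_il_i^k$, so $n_1=1$. Fix $k\ge2$ and put $B=\sqrt{\kappa+n_{k-1}}\,\epsilon^{k-1}$. By Lemma 3.2,

$$\|x^k-\bar x^{k-1}\|+\|z^{k-1}-\bar x^{k-1}\|\le CB. \tag{3.7}$$

Since $\|M^{-1}\|\le C$ by (2.1), the vectors $y^k-y^{k-1}$, $v_i^{k-1}$, and $\bar x^{k-1}-y^{k-1}$ also have norm at most $CB$.

We show by induction on $i$ that

$$\|x_i^k-\bar x_i^k\|+\|z_i^k-z_i^{k-1}\|\le CB. \tag{3.8}$$

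If this holds for the earlier blocks, then $\|v_i^k\|\le CB$. Define

$$\pi_i^k(u)=A_i^{\sf T}\lambda^k+\rho_k\big[A_i^{\sf T}v_i^k+Q_i(u-y_i^k)\big].$$

Then $-\pi_i^k(\bar x_i^k)\in\partial(f_i+h_i)(\bar x_i^k)$. Monotonicity of the subdifferential, the multiplier update, and $\rho_{k-1}\le\rho_k$ give

$$\rho_k\lambda_{\min}(Q)\|\bar x_i^k-\bar x_i^{k-1}\|\le\|\pi_i^k(\bar x_i^{k-1})-\pi_i^{k-1}(\bar x_i^{k-1})\|\le C\rho_kB.$$

Together with (3.7) and $\|z_i^k-\bar x_i^k\|\le\|x_i^k-\bar x_i^k\|$, this proves (3.8).

It follows that $\|a_l-x_i^k\|\le CB$ for all $l$. The accuracy test therefore holds whenever $\gamma_l\ge C(\kappa+n_{k-1})$.

In case 1, the monotonicity test reads $l\ge l_i^{k-1}$. Hence (3.1) gives

$$n_k\le\max\big\{n_{k-1},\,C\sqrt{\kappa(\kappa+n_{k-1})}\big\}\le\max\{n_{k-1},C'\kappa\},$$

which proves the first claim.

For the other cases, put $w_k=\max_i(\bar\tau_i\Gamma_i^k)^{1/2}\asymp n_k$. One inner step increases $(\bar\tau_i\gamma_l)^{1/2}$ by at most $C$. In case 2 this yields $w_k\le\max\{w_{k-1},C'\kappa\}+C$. In case 3 it yields

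$$\frac{w_k}{\sqrt k}\le\max\Big\{\frac{w_{k-1}}{\sqrt{k-1}},\,C'\kappa\Big\}+\frac C{\sqrt k}.$$

Iterating these inequalities completes the proof. ∎

## 4. Lower Bounds for the Inner Loop

The first example shows that under (F), no tuning of the constant penalty or the forcing function produces the square-root dependence on the condition number expected of an accelerated method. For $\zeta\ge1$, consider the one-block problem

$$\min\ \tfrac12(t_1^2+\zeta t_2^2+t_3^2)\quad\text{subject to}\quad t_3=0, \tag{4.1}$$

with $x=(t_1,t_2,t_3)$, $h_1=0$, and $\zeta_1=\zeta$. Start from $x^1=(1,0,0)$ and $\lambda^1=0$.

**Theorem 4.1.** *Apply I-ADMM with rule (F) to (4.1). Use any constant penalty $\rho$, any $Q=qI$ with $q\ge1$, and any $\alpha,\sigma,\theta_1,\theta_2,\theta_3,\psi$. All of these may depend on $\zeta$. Put $p=\rho q$.*

1. *For every $k$, either $l^k=1$ or $l^k>\zeta/(6(1+p))$.*
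2. *If $N_k\le\zeta/24$, all primal points generated in the first $k$ iterations have first coordinate at least $1/2$.*
3. *If the parameters are fixed, $\psi(t)=c_\psi t$ with $c_\psi\theta_3<1$, and $\zeta$ is large enough, then $l^k\ge c\kappa$ for all $k\ge2$, with $c$ independent of $\zeta$.*

*Proof.* The last two coordinates and the multiplier remain zero, so we work with the first coordinate. The subproblem is $F(u)=\frac12u^2+\frac p2(u-y^k)^2$, and

$$u_l=\frac{\delta_lu_{l-1}+p\,(y^k-\bar a_l/p)}{\delta_l+p}. \tag{4.2}$$

**Part 1.** Let $k$ be the first iteration with $l^k>1$. Its monotonicity test holds at $l=1$, so its accuracy test fails there. In particular, $x^k\ne\bar x^k$. Put

$$\varepsilon=(1+p)\gamma_1,\qquad W_l=\frac{x^k-a_l}{x^k-\bar x^k},\qquad n=\sqrt{\gamma_l/\gamma_1}=\sqrt{l(l+1)/2}\le l.$$

From (4.2),

$$W_1=\frac\varepsilon{1+p\gamma_1}\le\varepsilon,\qquad W_2=W_1+\frac43\cdot\frac{\varepsilon(1-W_1)}{1+2p\gamma_1}.$$

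We claim that $W_l\ge\varepsilon n$ whenever $2\le l\le1/(12\varepsilon)$. For $l=2$ we have $p\gamma_1\le\varepsilon\le1/24$, and the formula gives $W_2\ge2\varepsilon>\sqrt3\,\varepsilon$.

For $l\ge3$, inequality (3.2) gives

$$F(a_l)\le\min_u\{F(u)+(u-x^k)^2/(2\gamma_l)\}.$$

Since $F''=1+p$, this says that $(1-W_l)^2\le1/(1+\varepsilon n^2)$. We use the elementary inequality

$$1-(1+t)^{-1/2}\ge\frac t{2(1+t)}\qquad(t\ge0) \tag{4.3}$$

to obtain

$$W_l\ge\frac{\varepsilon n}{2/n+2\varepsilon n}\ge\frac{\varepsilon n}{2/\sqrt6+1/6}>\varepsilon n.$$

The claim shows that $W_l/\sqrt{\gamma_l}\ge W_1/\sqrt{\gamma_1}$ throughout this range, so the accuracy test continues to fail. Hence $l^k>1/(12\varepsilon)>\zeta/(6(1+p))$. The monotonicity test carries this bound to every later iteration.

**Part 2.** We show that the points generated through iteration $j\le k$ lie in $[1-12N_j/\zeta,1]$. Suppose that $x^j,y^j\in[\beta,1]$, where $\beta=1-12N_{j-1}/\zeta$ and $N_0=0$.

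If $l^j=1$, then (4.2) gives $u_1\in[\beta-\gamma_1,1]$, and $\gamma_1<1/\zeta$. If $l^j>1$, then Part 1 and $l^j\le\zeta/24$ imply $p>3$ and $1/p\le12l^j/\zeta$. Induction on $l$ in (4.2) then gives $u_l\in[\beta-1/p,1]\subset[1/2,1]$. In both cases, $a_l$, $\bar a_l$, and $y^{j+1}$ are convex combinations of points in the required interval.

**Part 3.** Put $d=1/(\delta_1+p)$. The first iteration gives $x^2=z^1=1-d$, $y^2=1-\alpha d$, and $\epsilon^1=d(\theta_1+\theta_3/\sqrt{\gamma_1})$. As $\zeta\to\infty$, both $d$ and $\gamma_1$ tend to zero. The first step of the second iteration has length

$$d\,|x^2+p(x^2-y^2)|=d(1-o(1)).$$

Since $c_\psi\theta_3<1$, the accuracy test fails at this step for large $\zeta$. Now apply Part 1. ∎

The second example shows that backtracking alone can make the inner loops grow linearly. The trial value is held constant, so the growth does not come from an unfavorable sequence of trial values. The problem is

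$$\min_{x\in\mathbb R}\ f(x)=\frac{c_-}2\min\{x,0\}^2+\frac{c_+}2\max\{x,0\}^2\quad\text{subject to}\quad\omega\sqrt q\,x=0, \tag{4.4}$$

with $h_1=0$, $0<\omega<1$, and $Q=q$. Its only solution/multiplier pair is $(0,0)$. Let $s^k=(y^k,\lambda^k/(\rho\sqrt q))$.

**Theorem 4.2.** *Fix $\rho,\alpha,\sigma,\eta$, and use (LS) with a constant trial value $\hat\tau$. There exist $c_\pm>0$, $\omega$, and $q$ such that I-ADMM applied to (4.4) satisfies*

$$l^k\ge ck\qquad\text{and}\qquad\|s^{k+1}\|\ge c\|s^k\|\qquad\text{for all }k.$$

*This holds, with the same $c$, for every start $s^1\ne0$ and for arbitrary positive tolerances in the accuracy test.*

*Proof.* **Step 1: the unperturbed iteration.** Put $\xi(s)=(1-\omega^2)s_1-\omega s_2$, so that $|\xi(s)|\le\|s\|$. Then $(\varphi^k)'(u)=\rho q(u-\xi(s^k))$, and

$$s^{k+1}=Ts^k+\alpha\big(z^k-\xi(s^k)\big)\begin{pmatrix}1\\ \omega\end{pmatrix},\qquad T=\begin{pmatrix}1-\alpha\omega^2&-\alpha\omega\\ \alpha\omega(1-\omega^2)&1-\alpha\omega^2\end{pmatrix}. \tag{4.5}$$

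The eigenvalues of $T$ are $1-\alpha\omega^2\pm\mathrm i\,\alpha\omega\sqrt{1-\omega^2}=\varrho e^{\pm\mathrm i\phi}$, with $0<\phi<\pi/2$ and $0<\varrho<1$. Choose $\omega$ so that $\phi/\pi$ is irrational.

For $s\ne0$, we have $\xi(T^js)=c_s\varrho^j\cos(j\phi+\phi_s)$ with $c_s>0$. Some three consecutive terms therefore have signs $+,-,-$. By compactness, there are $n$ and $\beta>0$ such that every unit vector $s$ has an index $0\le j\le n$ with

$$\xi(T^js)\ge2\beta,\qquad\xi(T^{j+1}s)\le-2\beta,\qquad\xi(T^{j+2}s)\le-2\beta. \tag{4.6}$$

Let $B=\max_{0\le j\le n+2}\|T^j\|\ge2\beta$, and set

$$c_-=(1-\sigma)\hat\tau/2,\qquad c_+=9\hat\tau B^2/\beta^2.$$

With $\zeta_1=c_+$, this fixes $\bar\tau$ independently of $q$.

**Step 2: the perturbation.** Put $\varepsilon=\bar\tau/(\rho q)$. Every trial point $u_l$, accepted or not, satisfies

$$|u_l-\xi(s^k)|\le\varepsilon\big(|u_{l-1}-\xi(s^k)|+|\bar a_l|\big).$$

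For $\varepsilon\le1/3$, induction on $l$ gives

$$|u_l-\xi(s^k)|\le3\varepsilon\big(|x^k|+\|s^k\|\big)\qquad(l\ge1). \tag{4.7}$$

Suppose that $|x^k|\le4\|T^{-1}\|\,\|s^k\|$, as is true for $k=1$. For small $\varepsilon$, (4.5) and (4.7) give

$$|x^{k+1}|\le2\|s^k\|,\qquad\|s^{k+1}\|\ge\|s^k\|/(2\|T^{-1}\|).$$

The supposition therefore holds for all $k$, and the second assertion of the theorem follows.

The error term in (4.5) is now $O(\varepsilon)\|s^k\|$, uniformly in the loop lengths. Fix $q$ so large that, for every $k$ and $0\le j\le n+2$, all trial points $u_l$, $l\ge1$, of iteration $k+j$ lie within $\beta\|s^k\|$ of $\xi(T^js^k)$.

**Step 3: backtracking.** By (4.6), for every $k$ there is an index $k'\in[k+1,k+n+1]$ such that:

- $x^{k'}\ge\beta\|s^k\|$;
- all trial points $u_l$, $l\ge1$, in iterations $k'$ and $k'+1$ are negative;
- these points and $x^{k'}$ have absolute value at most $\frac32B\|s^k\|$.

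At the first trial of iteration $k'$ we have $\bar a_1=x^{k'}>0>a_1$, and

$$f(a_1)-f(\bar a_1)-f'(\bar a_1)(a_1-\bar a_1)\ge\frac{c_+}2\bar a_1^2\ge\frac{\hat\tau}2(a_1-\bar a_1)^2.$$

This trial violates (2.2), so $\tau_1>\hat\tau$. In all later steps of iteration $k'$, and in all steps of iteration $k'+1$, both $a_l$ and $\bar a_l$ are negative. These steps accept $\hat\tau$.

**Step 4: interlacing.** Let $S(\gamma)$ be the larger root of $\hat\tau(S-\gamma)^2=S$. The map $S$ is strictly increasing. Put $\hat\gamma_0=0$ and $\hat\gamma_l=S(\hat\gamma_{l-1})$.

In iteration $k'$ we have $\hat\gamma_0<\gamma_1<\hat\gamma_1$, and hence $\hat\gamma_{l-1}<\gamma_l<\hat\gamma_l$ for every $l$. In iteration $k'+1$ we have $\gamma_l=\hat\gamma_l$. Thus $\Gamma^{k'+1}$ belongs to the sequence $\{\hat\gamma_l\}$ and $\Gamma^{k'}$ does not.

Since $\Gamma^k$ is nondecreasing, every interval $(\Gamma^k,\Gamma^{k+n+2}]$ contains some $\hat\gamma_l$. Therefore $\Gamma^{1+j(n+2)}\ge\hat\gamma_j$ for all $j$. In every iteration $\tau_l\ge\hat\tau$, so $\gamma_l\le\hat\gamma_l$. We conclude that

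$$l^k\ge\max\{1,\lfloor(k-1)/(n+2)\rfloor\}.\qquad∎$$

## 5. Sublinear Convergence Rates

Let $\tilde z^k=\sum_{j\le k}\rho_jz^j/\sum_{j\le k}\rho_j$. For a constant penalty, define

$$E_k=\rho Y_k+\Lambda_k/\rho+\alpha\sum_i\|x_i^k-x_i^*\|^2/\Gamma_i^k.$$

Theorem 4.1 of [7] states that $\Delta(\tilde z^k)\le E_1/(2\alpha k)$. Theorem 4.2 of [7] states that $\Delta(\tilde z^k)$ and $\|y^{k+1}-x^*\|^2$ are $O(1/k^2)$ in the growing penalty scheme.

We now express these rates in terms of work. The lower bounds apply to every convex combination of the iterates, so a different averaging rule cannot improve them. The examples depend on the budget $N$, but the constants in the upper bounds are uniform over each family.

**Theorem 5.1.** *Let the penalty be constant. If $\psi(t)\ge c_\psi t$, then $\Delta(\tilde z^k)$ is $O(1/N_k)$ under (F) and $O(1/\sqrt{N_k})$ under (LS).*

*Conversely, fix any scalar parameters and any $\psi$, and use (LS) with a constant trial value. For every $N\ge1$ there is a problem with two scalar blocks for which*

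$$\Delta(x)\ge c/\sqrt N\qquad\text{for all }x\in\operatorname{conv}\{z^k:N_k\le N\}.$$

*The constant $c$, the data $A$, $Q$, $f_i$, the solution, and the starting point are independent of $N$.*

*Proof.* Theorem 3.3 gives $N_k=O(k)$ under (F) and $N_k=O(k^2)$ under (LS). This proves the upper bounds.

For the lower bound, take (4.4), with a fixed nonzero start, as the first block. For an integer $t\ge1$, let the second block have

$$f_2=0,\qquad h_2(u)=\rho u^2/(4t),\qquad A_2=0,\qquad Q_2=1,\qquad x_2^1=1.$$

The blocks interact only through the tolerances in the accuracy test. Theorem 4.2 therefore gives $N_k\ge ck^2$, with $c$ independent of $t$. Choose $t=\lceil C\sqrt N\rceil$ so that $N_k\le N$ implies $k\le t$.

In the second block, $\bar x_2^k=y_2^k/(1+1/(2t))$, and each $u_l$ lies between $u_{l-1}$ and $\bar x_2^k$. By induction, the points of iteration $k\le t$ lie in $[1-k/(2t),1]$. Since $x^*=0$ and $\lambda^*=0$, every point of the stated convex hull satisfies $\Delta(x)\ge h_2(x_2)\ge\rho/(16t)$. ∎

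**Theorem 5.2.** *Consider the growing penalty scheme. If $\psi(t)\ge c_\psi t$, then $\Delta(\tilde z^k)$ and $\|y^{k+1}-x^*\|^2$ are $O(1/N_k)$ under either rule.*

*Conversely, use (F), or (LS) with a constant trial value, and any $\psi$. For every $N\ge1$ there is a scalar problem with $\mu=3$, $Q=1$, and initial primal and dual errors at most $1$, such that*

$$\Delta(x)=\tfrac12|x-x^*|^2\ge c/N\qquad\text{for all }x\in\operatorname{conv}\{z^k,y^{k+1}:N_k\le N\},$$

*where $c$ is independent of $N$.*

*Proof.* The upper bound follows from $N_k=O(k^2)$.

For the lower bound, take $f_1=0$, $\zeta_1=1$, $h_1(u)=u^2/2$, and the constraint $\omega x=0$, where

$$t=\lceil\sqrt{2N}\rceil,\qquad\omega=\Big(1+2\sum_{j\le t}\rho_j\Big)^{-1/2}\asymp1/t.$$

The penalties (2.5) do not depend on $\omega$, because $P=Q=1$. Start from $x^1=\omega$ and $\lambda^1=-1$.

The sequence $\gamma_l$ is the same in every outer iteration. Condition (2.6) thus forces $l^k>l^{k-1}$, so $N_k\ge k^2/2$. Hence $N_k\le N$ implies $k\le t$.

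The subproblem minimizer is

$$\bar x^k=\frac{\rho_ky^k+\omega\beta_k}{1+\rho_k},\qquad\beta_k=1-\alpha\omega\sum_{j<k}\rho_jz^j-\rho_k\omega y^k.$$

Suppose that $k\le t$ and all earlier primal points lie in $[\omega/2,\omega]$. Then $\beta_k\in[1/2,1]$, so $\bar x^k\in[\omega/2,\omega]$. Each $u_l$ lies between $u_{l-1}$ and $\bar x^k$, so the new points remain in this interval. Since $x^*=\lambda^*=0$, we obtain $\Delta(x)\ge\omega^2/8\ge c/N$. ∎

Under (F), the argument giving $l_i^k\ge k$ applies to every problem on which the growing penalty scheme is run.

## 6. Linear Convergence

In this section the penalty is constant, and constants may depend on the problem and the start. Let $E_k^*$ be the minimum of $E_k$ over $\mathcal W^*$, and define

$$K(x,\lambda)=\|Ax-b\|+\sum_i\big\|x_i-\operatorname{prox}_{h_i}\big(x_i-\nabla f_i(x_i)-A_i^{\sf T}\lambda\big)\big\|.$$

**Assumption 6.1.** On each bounded set there is a constant $\chi$ such that $\operatorname{dist}((x,\lambda),\mathcal W^*)\le\chi K(x,\lambda)$.

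This follows from [7, Assumption 5.1]. Under that assumption and $\psi(t)\le c_\psi t$, Theorem 5.2 of [7] gives $E_{k+2}^*\le(1-c)E_k^*$. Lemma 3.2 shows that I-ADMM automatically satisfies a relative error condition. An argument familiar from relative error proximal methods [13] then gives a contraction at every step.

**Theorem 6.1.** *If Assumption 6.1 holds, then under (F) or (LS), and for any $\psi$, there is $c>0$ such that $E_{k+1}^*\le(1-c)E_k^*$ for all $k$.*

*Proof.* By (3.5) and $\Gamma_i^k\ge1/\bar\tau_i$,

$$\|z_i^k-\bar x_i^k\|^2+\|x_i^k-\bar x_i^k\|^2/\Gamma_i^k\le Cr_i^k,\qquad1/\Gamma_i^k\le C. \tag{6.1}$$

Since $\Gamma_i^k$ is nondecreasing, (3.4) gives $E_k-E_{k+1}\ge c(\epsilon^k)^2$ for every pair in $\mathcal W^*$. Hence

$$E_k^*-E_{k+1}^*\ge c(\epsilon^k)^2. \tag{6.2}$$

By (6.1), $\|\bar x^k-y^k\|+\|A\bar x^k-b\|\le C\epsilon^k$. In particular, $(\bar x^k,\lambda^k)$ is bounded.

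With $\pi_i^k$ as in the proof of Theorem 3.3,

$$\bar x_i^k=\operatorname{prox}_{h_i}\big(\bar x_i^k-\nabla f_i(\bar x_i^k)-\pi_i^k(\bar x_i^k)\big),\qquad\|\pi_i^k(\bar x_i^k)-A_i^{\sf T}\lambda^k\|\le C\epsilon^k.$$

The prox operator is nonexpansive, so $K(\bar x^k,\lambda^k)\le C\epsilon^k$. Some pair in $\mathcal W^*$ therefore lies within $C\chi\epsilon^k$ of $(\bar x^k,\lambda^k)$. Evaluating $E_k$ at this pair and using (6.1) gives $E_k^*\le C(\epsilon^k)^2$. Combine this with (6.2). ∎

**Theorem 6.2.** *If Assumption 6.1 holds and $\psi(t)\ge c_\psi t$, then $E_k^*\le Ce^{-cN_k}$ under (F), and $E_k^*\le Ce^{-c\sqrt{N_k}}$ under (LS).*

*The problem of Theorem 4.2 satisfies Assumption 6.1. In the setting of that theorem, every nonzero start and every $\psi$ give*

$$E_k^*\ge c\,e^{-C\sqrt{N_k}}\qquad\text{for all }k.$$

*Proof.* The upper bounds follow from Theorems 3.3 and 6.1. For (4.4), the function $K$ is continuous, positively homogeneous, and zero only at the origin. This gives Assumption 6.1. Finally, $E_k^*\ge c\|s^k\|^2$, and Theorem 4.2 gives $\|s^k\|\ge e^{-Ck}\|s^1\|$ and $k\le C\sqrt{N_k}$. ∎

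## 7. A Modified Inner Loop

We keep the outer updates and the inner steps, and replace (2.3), (2.4), and (2.6). Under (F), increase $\zeta_i$ to $\delta_{\min}$ if necessary, so that $\tau_l\ge\delta_{\min}$ under both rules.

Stop at the first $L$ with $\gamma_L\ge4/\nu$. Put

$$w_l=\frac1{\delta_l\gamma_L},\qquad\tilde\gamma=\sum_{l=1}^Lw_l\gamma_l,\qquad\vartheta=\frac1{\nu\tilde\gamma},$$

and return

$$z_i^k=\frac1{\tilde\gamma}\sum_{l=1}^Lw_l\gamma_la_l,\qquad x_i^{k+1}=x_i^k+\vartheta(a_L-x_i^k),$$

$$\Gamma_i^k=\frac1\nu,\qquad r_i^k=\frac{\nu\vartheta(1-\vartheta)}\sigma\|a_L-x_i^k\|^2.$$

The sums can be accumulated during the loop. The factor $\vartheta$ absorbs any overshoot, so it is not passed to the next iteration.

**Theorem 7.1.** *Under (F) or (LS), each modified loop takes at most $1+4\sqrt\kappa$ steps. Moreover:*

1. *With a constant penalty, $\Delta(\tilde z^k)\le E_1/(2\alpha k)$.*
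2. *If $\mu>0$ and the penalties are (2.5), then $\Delta(\tilde z^k)+\|y^{k+1}-x^*\|^2\le C/k^2$.*
3. *With a constant penalty and Assumption 6.1, $E_{k+1}^*\le(1-c)E_k^*$.*

*The constants depend only on $m$, $Q$, the scalar parameters, the initial errors, and, where relevant, $\mu$ or the error bound constant. They have no further dependence on the $\zeta_i$.*

*Proof.* The bound on $L$ follows from $\gamma_l\ge l^2/(4\bar\tau_i)$. The weights $w_l$ sum to one, and $\gamma_L/2\le\tilde\gamma\le\gamma_L$. By (3.1),

$$\big(2+\sqrt{\nu/\delta_{\min}}\big)^{-2}\le\vartheta\le1/2.$$

In (3.2), the sum over $j$ is at least $\gamma_l\|a_l-u\|_*^2$. Average these inequalities with weights $w_l$. Since $\sum_lw_lu_l=a_L$, Jensen's inequality gives

$$\tilde\gamma\big(2[F_i^k(z_i^k)-F_i^k(u)]+\|z_i^k-u\|_*^2\big)\le\|x_i^k-u\|^2-\|a_L-u\|^2.$$

Multiply by $\nu\vartheta=1/\tilde\gamma$ and use the identity

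$$\vartheta\big(\|x_i^k-u\|^2-\|a_L-u\|^2\big)=\|x_i^k-u\|^2-\|x_i^{k+1}-u\|^2-\vartheta(1-\vartheta)\|a_L-x_i^k\|^2.$$

The result is (3.3), so (3.4) holds. Summing (3.4) and using convexity of $\Delta$ proves Part 1.

Taking $u=\bar x_i^k$ in (3.2) gives $\|a_L-\bar x_i^k\|\le\frac12\|x_i^k-\bar x_i^k\|$. Hence $\|a_L-x_i^k\|\ge\frac12\|x_i^k-\bar x_i^k\|$. Both outputs are convex combinations of inner iterates, so

$$\max\big\{\|z_i^k-\bar x_i^k\|^2,\ \|x_i^{k+1}-\bar x_i^k\|^2\big\}\le\|x_i^k-\bar x_i^k\|^2\le Cr_i^k. \tag{7.1}$$

Thus (6.1) holds with a constant independent of the $\zeta_i$. The proof of Theorem 6.1 now gives Part 3.

For Part 2 we adapt the proof of [7, Theorem 4.2]. Strong convexity and (2.5) imply

$$\begin{aligned}
&\alpha\Big(\Delta(z^k)+\sum_i\mu_{h,i}\|z_i^k-x_i^*\|^2+\rho_k(1-\alpha)\|z^k-y^k\|_Q^2\Big)\\
&\qquad\ge4\theta\big(\|z^k-x^*\|_P^2+\|z^k-y^k\|_P^2\big)\ge2\theta Y_k.
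\end{aligned}$$

Put $X_k=\|x^k-x^*\|^2$ and $V_k=\rho_{k-1}^2Y_k+\Lambda_k+\alpha\nu\rho_kX_k$, with $\rho_0=k_0\theta$. Multiply (3.4) by $\rho_k$ and use $\rho_k^2-2\theta\rho_k\le\rho_{k-1}^2$ to obtain

$$V_{k+1}+\alpha\rho_k\big(\Delta(z^k)+\sigma R^k\big)\le V_k+\alpha\nu\theta X_{k+1}. \tag{7.2}$$

By (7.1) and $\Delta(z^k)\ge\frac\mu6\|z^k-x^*\|^2$, we have $X_{k+1}\le C(\Delta(z^k)+\sigma R^k)$. Beyond an index independent of the $\zeta_i$, the last term of (7.2) is therefore at most half of the second term on the left. Before that index, we bound it by $V_{k+1}/2$. It follows that

$$V_{k+1}+\sum_{j\le k}\rho_j\Delta(z^j)\le CV_1\qquad\text{for all }k.$$

This proves Part 2. ∎

**Remark 7.1.** Problem (4.1) satisfies Assumption 6.1 with an absolute constant. For fixed parameters, the modified method with rule (F) reaches accuracy $\varepsilon$ on it in $O(\sqrt\zeta\log(1/\varepsilon))$ steps. The original method needs more than $\zeta/24$ steps to halve the error.

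The same upper bound holds when the first two terms of (4.1) are replaced by any 1-strongly convex function with a $\zeta$-Lipschitz gradient. By the classical lower bound [11, §2.1.4], this order is optimal in unrestricted dimension among methods that move in the span of the computed gradients.

## 8. Conclusion

With the line search and linear forcing, $k$ outer iterations of I-ADMM cost $\Theta(k^2)$ inner steps in the worst case. Each rate of [7] then holds in terms of work with $k$ replaced by $\sqrt N$, and none of the resulting orders can be improved. With the fixed rule, a constant penalty, and linear forcing, the inner loops are bounded, but their worst-case length is of order $\kappa$. These losses are not inherent in the outer iteration: a different stopping test and output give all three outer rates with $O(\sqrt\kappa)$ steps per subproblem.

We have not determined the sharp dependence on $\kappa$ under the line search. We also do not know whether the growth in Theorem 4.2 can occur when every $f_i$ is quadratic.

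## 9. Appendix: Proofs for the Inner Loop Analysis

Within one inner loop we omit $i$ and $k$. Put

$$g_l=\nabla f(\bar a_l),\qquad d_l=u_l-u_{l-1},\qquad\ell_l(u)=f(\bar a_l)+\langle g_l,u-\bar a_l\rangle,\qquad\Psi_l=\ell_l(u_l)+\varphi(u_l).$$

The optimality condition for $u_l$ is

$$-g_l-\delta_ld_l\in\partial\varphi(u_l). \tag{9.1}$$

**Proof of Lemma 3.1.** We have $a_l-\bar a_l=\alpha_ld_l$ and $\gamma_l\tau_l\alpha_l^2=1$. Thus (2.2), $\ell_l\le f$, and convexity of $\varphi$ give

$$\gamma_lF(a_l)\le\gamma_{l-1}F(a_{l-1})+\Psi_l/\delta_l+\tfrac{1-\sigma}2\|d_l\|^2, \tag{9.2}$$

where the first term on the right is absent for $l=1$. The function $\varphi$ is 1-strongly convex in $\|\cdot\|_*$, so (9.1) gives

$$2[F(u)-\Psi_l]\ge\|u_l-u\|_*^2+\delta_l\big(\|u_l-u\|^2-\|u_{l-1}-u\|^2+\|d_l\|^2\big). \tag{9.3}$$

Eliminating $\Psi_l$ and summing proves (3.2). Jensen's inequality then gives (3.3).

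Next put $w=z^k-y^k$ and $e=Az^k-b$. Take $u=x_i^*$ in (3.3) and sum over $i$. The left side becomes

$$\begin{aligned}
&2\Delta(z^k)+\sigma R^k+\sum_i\mu_{h,i}\|z_i^k-x_i^*\|^2+2\langle\lambda^k-\lambda^*,e\rangle\\
&\qquad+2\rho_k\langle Mw,y^k-x^*\rangle+2\rho_k\big(w^{\sf T}Mw+\langle e-Aw,e\rangle\big).
\end{aligned}$$

By (2.1), the last term is at least $\rho_k(\|w\|_Q^2+\|e\|^2)$. The outer updates give

$$Y_{k+1}-Y_k=2\alpha\langle Mw,y^k-x^*\rangle+\alpha^2\|w\|_Q^2,$$

$$\Lambda_{k+1}-\Lambda_k=2\alpha\rho_k\langle\lambda^k-\lambda^*,e\rangle+\alpha^2\rho_k^2\|e\|^2.$$

Multiplying the summed inequality by $\alpha$ and substituting these identities yields (3.4). ∎

**Proof of Lemma 3.2.** Let $L$ be the stopping index, $r=\Sigma_L/\gamma_L$, and $D_l=\|u_l-\bar x\|$. By (3.2),

$$2\gamma_l[F(a_l)-F(\bar x)]+\nu\sum_{j=1}^lD_j^2/\delta_j+D_l^2+\sigma\Sigma_l\le D_0^2. \tag{9.4}$$

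*Proof of (3.5).* For $1\le n\le L$, inequality (9.4) provides an index $1\le j\le n$ with $D_j\le D_0(1+\nu\gamma_n)^{-1/2}$. Also $D_0-D_j\le\sqrt{n\Sigma_L}$. By (4.3),

$$D_0\le2\Big(1+\frac1{\nu\gamma_n}\Big)\sqrt{n\Sigma_L}.$$

If $L\ge\sqrt\kappa$, take $n=\lceil\sqrt\kappa\rceil$, for which $\nu\gamma_n\ge1/4$. Otherwise take $n=L$, and use $L\le\kappa$ and $L/\gamma_L\le C\kappa$. In either case,

$$D_0^2\le C\kappa(1+1/\gamma_L)\Sigma_L=C\kappa(1+\gamma_L)r.$$

Jensen's inequality and (9.4) also give $\|a_L-\bar x\|^2\le D_0^2\min\{1,1/(\nu\gamma_L)\}$. These two estimates prove (3.5).

*Proof of (3.6).* By (3.5), it suffices to show that

$$D_L^2\le C\Big(\frac{D_0^2}{1+\gamma_L}+Lr\Big). \tag{9.5}$$

For $L\le2$, this follows from (9.4) and $1/\delta_L\asymp\gamma_L$. Assume that $L\ge3$.

Put $H_l=F(\bar x)-\Psi_l$. This quantity plays the role of a dual error, as in the dual view of conditional gradient methods [2]. We first show that it is almost nonincreasing. By (9.1),

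$$\Psi_l\le\ell_l(u_{l+1})+\varphi(u_{l+1})+\delta_l\langle d_l,d_{l+1}\rangle.$$

Since $\ell_l(\bar a_{l+1})\le f(\bar a_{l+1})$, it follows that

$$H_{l+1}-H_l\le\delta_l\langle d_l,d_{l+1}\rangle-\langle g_{l+1}-g_l,\ u_{l+1}-\bar a_{l+1}\rangle.$$

With $t=(1-\alpha_{l+1})/\alpha_{l+1}=\gamma_l\delta_{l+1}\asymp l$, the inner recurrences give

$$u_{l+1}-\bar a_{l+1}=t(\bar a_{l+1}-\bar a_l)+d_{l+1}-t\alpha_ld_l.$$

Cocoercivity of $\nabla f$ gives $\langle g_{l+1}-g_l,\bar a_{l+1}-\bar a_l\rangle\ge\|g_{l+1}-g_l\|^2/\bar\tau$. Completing the square and using (3.1), we obtain

$$\begin{aligned}
H_{l+1}-H_l&\le\delta_l\langle d_l,d_{l+1}\rangle+\frac{\bar\tau}{4t}\|d_{l+1}-t\alpha_ld_l\|^2\\
&\le\frac{C\bar\tau}l\big(\|d_l\|^2+\|d_{l+1}\|^2\big).
\end{aligned} \tag{9.6}$$

Let $n=\lfloor L/3\rfloor$. By (3.1), both $\gamma_{2n}-\gamma_n$ and $\gamma_L-\gamma_{2n}$ are at least $c\gamma_L$. Summing (9.2) and using (9.4) gives

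$$\sum_{l=n+1}^{2n}H_l/\delta_l\le\gamma_n[F(a_n)-F(\bar x)]+\Sigma_L/2\le CD_0^2.$$

Hence $H_l\le CD_0^2/\gamma_L$ for some $l\in(n,2n]$. Since $\bar\tau\Sigma_L/L\le CLr$, inequality (9.6) implies

$$H_j\le\bar H:=C\big(D_0^2/\gamma_L+Lr\big)\qquad(2n\le j\le L).$$

For these indices, (9.3) with $u=\bar x$ gives

$$(1+\nu/\delta_j)\big(D_j^2-2\bar H/\nu\big)\le D_{j-1}^2-2\bar H/\nu.$$

Iterating from $j=2n+1$ to $L$ yields

$$D_L^2\le\frac{2\bar H}\nu+\frac{D_0^2}{1+\nu(\gamma_L-\gamma_{2n})}\le C\big(D_0^2/\gamma_L+Lr\big).$$

This proves (9.5) when $\gamma_L\ge1$. When $\gamma_L<1$, it follows from $D_L\le D_0$. ∎

## References

[1] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16 (2006), pp. 697–725.

[2] F. Bach, *Duality between subgradient and conditional gradient methods*, SIAM J. Optim., 25 (2015), pp. 115–129.

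[3] J. Bai, W. W. Hager, and H. Zhang, *An inexact accelerated stochastic ADMM for separable convex optimization*, arXiv:2010.12765, 2020.

[4] M. X. Burns and J. Liang, *Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks*, arXiv:2602.17878, 2026.

[5] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, 2026.

[6] W. W. Hager and H. Zhang, *Inexact alternating direction methods of multipliers for separable convex optimization*, Comput. Optim. Appl., 73 (2019), pp. 201–235.

[7] W. W. Hager and H. Zhang, *Convergence rates for an inexact ADMM applied to separable convex optimization*, arXiv:2001.02503, 2020.

[8] B. He, M. Tao, and X. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim., 22 (2012), pp. 313–340.

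[9] G. Lan and R. D. C. Monteiro, *Iteration-complexity of first-order augmented Lagrangian methods for convex programming*, Math. Program., 155 (2016), pp. 511–547.

[10] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, Comput. Optim. Appl., 82 (2022), pp. 361–394.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021), pp. 1–35.

[13] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[14] A. Sujanani, S. Ghadimi, and H. Wolkowicz, *Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods*, arXiv:2608.03170, 2026.

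[15] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, University of Washington, 2008.

[16] M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk, *The exact worst-case convergence rate of the alternating direction method of multipliers*, arXiv:2206.09865, 2022.
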